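# A Short Proof of Soundness and Corrected Completeness for Hyperlyve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperlyve verifies a ReLU Lyapunov candidate by enumerating its activation regions and testing each one. We give a short, self-contained proof of its main guarantee, assuming exact arithmetic and unlimited branch-and-bound with convergent bounds. If no counterexample is ever reported and no hole is excluded around the origin, the candidate is a weak Lyapunov function. The converse is false as originally claimed. We prove it for the original decrease test when the candidate decreases strictly inside each region, and for every weak Lyapunov function once one "≥" in that test is changed to ">". The proof consists of four elementary lemmas and uses no trajectories or limit cycles. We also show that strict decrease inside the regions does not imply asymptotic stability in dimension four.

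## I. Introduction

A learned Lyapunov function certifies nothing until it has been checked on the whole domain of interest. For a ReLU network, the check can be divided among finitely many polytopes on which the network is affine. Hyperlyve does this for shallow networks in [2] and for deep networks in [1]. The main theorem of Yarbrough et al. [1, Theorem 4] states that the verifier is sound and complete when branch-and-bound has no iteration limit.

Their proof, the only one we know, rests on seven preliminary results. For positivity, it places the origin at a vertex and splits the network into compactly supported pieces. For decrease, it takes an iterated limit at region boundaries and then argues that no limit cycle can lie in a level set. It derives soundness from a corollary on asymptotic stability, and it asserts the convergence of the branch-and-bound procedure of [3].

Our argument removes these steps. The central observation is that the Dini derivative at any point *equals* the Lie derivative of one adjacent affine piece. Region boundaries then need only continuity. We also prove the convergence of branch-and-bound directly.

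The individual devices are known. Checking positivity at vertices is standard for piecewise-affine Lyapunov functions [4], [2]. Passing to a subsequence within one piece is used by Della Rossa et al. [5, Theorem 1]. Their general setting needs a second approximating sequence, which closed polytopes make unnecessary. Nested boxes are the classical tool for branch-and-bound [6]. Descent on the number of separating hyperplanes, a standard distance between regions [7], is used by Xu et al. [8] for ReLU networks. Our contribution is to reduce the whole guarantee to these four steps and to correct its statement.

*Contributions.* Under exact arithmetic, convergent bounds and unlimited iterations, we prove the following.

- **Soundness:** If no counterexample is ever reported, the Lyapunov conditions hold, apart from the decrease condition in any hole excluded from the search.
- **Completeness:** No counterexample is reported for a weak Lyapunov function that decreases strictly inside each region. The proof in [1] infers this strictness from the definition, which is not valid (Example 1). Changing one inequality in the test removes the restriction.
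- **Stability:** The asymptotic stability claimed in [1, Corollary 2] can fail (Example 2). It holds if decrease is strict on the closed regions away from the origin, and the origin is interior to the domain.

Section II fixes the setting. Sections III and IV treat the two Lyapunov conditions. Section V treats enumeration, including one necessary reading of the pseudocode in [1], and proves the main theorem. Section VI, which that proof does not use, gives the examples.

### A. Notation

We write $\overline{\mathcal R}$ for closure, $\|\cdot\|_\infty$ for the maximum norm, and $\sigma(t)=\max(0,t)$. We use three standard facts about a full-dimensional polytope [9]. It is the convex hull of its vertices. It is the intersection of its facet half-spaces. Each of its facet hyperplanes occurs in every finite system of inequalities describing it.

## II. Problem Statement and Solution Overview

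### A. Problem Statement

Consider the system $\dot{\mathbf x}=f(\mathbf x)$ in $\mathbb R^p$, in the setting of [1].

**Assumption 1.** The domain $\mathcal B$ is a full-dimensional compact convex polytope containing $\mathbf 0$. The field $f$ is $\mathcal C^1$ on $\mathcal B$ and vanishes exactly at $\mathbf 0$. The candidate $V$ is a feedforward ReLU network with $L$ hidden layers.

**Definition 1 (Weak Lyapunov function).** The candidate $V:\mathcal B\to\mathbb R$ is a *weak Lyapunov function* if:

1. it is positive definite: $V(\mathbf 0)=0$ and $V>0$ on $\mathcal B\setminus\{\mathbf 0\}$;
2. for all $\mathbf x\in\mathcal B\setminus\{\mathbf 0\}$,
$$D_f^+V(\mathbf x):=\limsup_{\delta\to0^+}\frac{V(\mathbf x+\delta f(\mathbf x))-V(\mathbf x)}{\delta}\le0.$$

As in [1, Definition 5], the domain of $V$ here is $\mathcal B$. Condition 2 is therefore vacuous at a boundary point where the ray $\mathbf x+\delta f(\mathbf x)$ leaves $\mathcal B$ immediately.

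### B. Preliminaries

Hyperlyve builds regions layer by layer. The only layer-$0$ region is the interior of $\mathcal B$. On a layer-$(\ell-1)$ region $\mathcal P$, the pre-activations of layer $\ell$ are affine. The zero sets of the nonconstant ones form a set $\mathcal A(\mathcal P)$ of hyperplanes, in which coincident hyperplanes count once.

A *child* of $\mathcal P$ is a nonempty intersection of $\mathcal P$ with one open side of each hyperplane in $\mathcal A(\mathcal P)$. The children are the layer-$\ell$ regions. On a child, every pre-activation of layer $\ell$ has constant sign, so the output of that layer is affine and the construction continues.

A *region* means a layer-$L$ region. There are finitely many, and each is the interior of a polytope. Removing finitely many hyperplanes from an open set leaves a dense subset, so
$$\mathcal B=\bigcup_{\mathcal R}\overline{\mathcal R}.\tag{1}$$
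On $\overline{\mathcal R}$ the network is affine, with gradient $\mathbf w_{\mathcal R}$. Define the continuous function
$$g_{\mathcal R}(\mathbf x)=\mathbf w_{\mathcal R}\cdot f(\mathbf x).$$
On the open set $\mathcal R$ we have $D_f^+V=g_{\mathcal R}$. We shall reduce Condition 1 to the vertices of the regions and Condition 2 to the signs of the functions $g_{\mathcal R}$.

## III. Positive-definite Condition

Hyperlyve checks Condition 1 by finitely many evaluations.

**Test 1.** Report $\mathbf 0$ if $V(\mathbf 0)\ne0$.

**Test 2.** Report each vertex $\mathbf a\neq\mathbf 0$ of $\overline{\mathcal R}$ with $V(\mathbf a)\le0$.

**Lemma 1.** *Under Assumption 1, $V$ is positive definite if and only if Tests 1 and 2 report nothing on any region.*

*Proof.* Necessity is immediate. Conversely, let $\mathbf x\in\mathcal B\setminus\{\mathbf 0\}$. By (1), it is a convex combination $\sum_i\lambda_i\mathbf a_i$ of the vertices of some $\overline{\mathcal R}$, and then $V(\mathbf x)=\sum_i\lambda_iV(\mathbf a_i)$. All terms are nonnegative. Some nonzero vertex has positive weight, so $V(\mathbf x)>0$. ∎

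## IV. Decrease Condition

We first show that region interiors determine Condition 2, and then analyze the search performed in each interior.

### A. Reduction to Region Interiors

**Lemma 2.** *Under Assumption 1, let $\gamma:[0,\tau]\to\mathcal B$, with $\tau>0$, start at $\mathbf x$ with right derivative $f(\mathbf x)$. Then some region $\mathcal R$ with $\mathbf x\in\overline{\mathcal R}$ satisfies*
$$\limsup_{\delta\to0^+}\frac{V(\gamma(\delta))-V(\mathbf x)}{\delta}=g_{\mathcal R}(\mathbf x).$$

*Proof.* Choose $\delta_k\to0^+$ realizing the limit superior. By (1), we may pass to a subsequence with all $\gamma(\delta_k)$ in one $\overline{\mathcal R}$. This closed set also contains $\mathbf x$. The quotients therefore equal $\mathbf w_{\mathcal R}\cdot(\gamma(\delta_k)-\mathbf x)/\delta_k$, which tends to $g_{\mathcal R}(\mathbf x)$. ∎

**Corollary 1.** *Suppose Assumption 1 holds, and let $h\ge0$. If $g_{\mathcal R}\le0$ on $\mathcal R\cap\{\|\mathbf x\|_\infty>h\}$ for every region, then Condition 2 holds at every $\mathbf x\in\mathcal B$ with $\|\mathbf x\|_\infty>h$.*

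*Proof.* By continuity, $g_{\mathcal R}\le0$ on $\overline{\mathcal R}\cap\{\|\mathbf x\|_\infty>h\}$. Apply Lemma 2 to $\gamma(\delta)=\mathbf x+\delta f(\mathbf x)$. ∎

The case $h=0$ contains [1, Theorem 2]. That theorem assumes strict decrease on the maximal connected open sets where $V$ is affine, and each of our regions lies in such a set.

### B. Certification by Branch-and-Bound

Let $h\ge0$ be the radius of the hole excluded around the origin. The search set of a region is
$$K_{\mathcal R}=\{\mathbf x\in\mathcal R\setminus\{\mathbf 0\}:\|\mathbf x\|_\infty\ge h\}.$$

**Test 3 (as in [1]).** Search $K_{\mathcal R}$ for a point with $g_{\mathcal R}\ge0$.

**Test 3′ (corrected).** Search $K_{\mathcal R}$ for a point with $g_{\mathcal R}>0$.

Fix a region and omit the subscript. The search takes boxes from a first-in, first-out queue, beginning with a box containing $K$. A box that misses $K$ is discarded. For any other box $S$, a bounding routine supplies a number $u_S\ge\sup_{S\cap K}g$ and a trial point $\mathbf x_S\in S\cap K$. The search then acts as follows.

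| | Discard $S$ if | Report $\mathbf x_S$ and stop if |
|---|---|---|
| Test 3 | $u_S<0$ | $g(\mathbf x_S)\ge0$ |
| Test 3′ | $u_S\le0$ | $g(\mathbf x_S)>0$ |

If neither case applies, it bisects a longest side of $S$ and queues both halves. There is no iteration limit, that is, $I_{\max}=\infty$.

**Assumption 2 (Convergent bounds).** The gap $u_S-g(\mathbf x_S)$ tends to $0$ uniformly as $\operatorname{diam}S\to0$.

Convergence of the bounds is used tacitly in [1], and it places no restriction on $f$ or $V$. Indeed, $g$ has a Lipschitz constant $\Lambda$ on $\mathcal B$. Any valid bound satisfies Assumption 2 once it is replaced by its minimum with $g(\mathbf x_S)+\Lambda\operatorname{diam}S$.

**Lemma 3.** *Under Assumptions 1 and 2, suppose the search, with either test, never reports a point. Then each $\mathbf x\in K$ with $g(\mathbf x)\neq0$ lies in a box that is eventually discarded. In particular, $g\le0$ on $K$. If $\sup_Kg<0$, the search halts.*

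*Proof.* Every bisected box satisfies
$$g(\mathbf x_S)\le0\le u_S.\tag{2}$$
If $\mathbf x\in K$ lies in no discarded box, it lies in a sequence of bisected boxes shrinking to $\mathbf x$. Along this sequence both ends of (2) tend to $g(\mathbf x)$, so $g(\mathbf x)=0$. If it lies in a discarded box $S$, then $g(\mathbf x)\le u_S\le0$.

Finally, if $g\le-\mu<0$ on $K$, then (2) gives every bisected box a gap of at least $\mu$. The diameters of these boxes are thus bounded away from zero, so there are finitely many of them. ∎

## V. The Hyperlyve Framework

It remains to show that every region is tested, and to combine the lemmas.

### A. Exact Region Enumeration

*Facet BFS* [1, Algorithm 1] starts from any child of a parent $\mathcal P$. For each discovered child $\mathcal R$, it considers each facet hyperplane $H$ of $\mathcal R$ that is not a facet hyperplane of $\mathcal P$. It reverses the chosen side of $H$ and keeps the other sides. The resulting subset of $\mathcal P$ is queued if it is nonempty and new.

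*Remark 1.* We set the numerical tolerance $\epsilon$ of [1] to zero. We also form the neighbor from its whole sign pattern and the constraints of $\mathcal P$, although the pseudocode lists only the facets of $\mathcal R$ at this step. This reading is necessary, because a constraint that is redundant for $\mathcal R$ may bound its neighbor.

**Lemma 4.** *Facet BFS halts and discovers every child of $\mathcal P$.*

*Proof.* Each of the finitely many children is queued at most once, so the procedure halts. Fix a point $\mathbf y$ in a child $\mathcal C$. Among the discovered children, choose $\mathcal R$ separated from $\mathbf y$ by the fewest hyperplanes of $\mathcal A(\mathcal P)$.

Suppose $\mathcal R\ne\mathcal C$. Then $\mathbf y\notin\overline{\mathcal R}$, so $\mathbf y$ lies strictly beyond some facet hyperplane $H$ of $\mathcal R$. Since $\mathcal P$ contains both $\mathcal R$ and $\mathbf y$, this is not a facet hyperplane of $\mathcal P$. Hence $H\in\mathcal A(\mathcal P)$.

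Every other hyperplane defining $\mathcal R$ meets $H$ in dimension at most $p-2$. Some point of the facet therefore satisfies all the other defining inequalities strictly, and so do nearby points beyond $H$. Reversing the side of $H$ thus gives a nonempty child. It is discovered, and one fewer hyperplane separates it from $\mathbf y$, a contradiction. ∎

### B. Hyperlyve Guarantees

Hyperlyve [1, Algorithm 2] runs Test 1 and applies Facet BFS recursively through the $L$ layers. It runs Tests 2 and 3 on the resulting regions in parallel, so that no search blocks another. Let $\mathrm{Cex}$ be the set of all points it ever reports.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, arithmetic is exact, $I_{\max}=\infty$ and $h\ge0$.*

*(a) **Soundness.** With Test 3 or Test 3′, if $\mathrm{Cex}=\emptyset$, then $V$ is positive definite and satisfies Condition 2 wherever $\|\mathbf x\|_\infty>h$. For $h=0$, it is a weak Lyapunov function.*

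*(b) **Completeness of Test 3.** If $V$ is positive definite and $D_f^+V<0$ on each $K_{\mathcal R}$, then $\mathrm{Cex}=\emptyset$. Moreover, each point of each $K_{\mathcal R}$ is certified by a discarded box after finitely many steps.*

*(c) **Completeness of Test 3′.** If $V$ is any weak Lyapunov function, then $\mathrm{Cex}=\emptyset$.*

*In particular, with Test 3′ and $h=0$, we have $\mathrm{Cex}=\emptyset$ if and only if $V$ is a weak Lyapunov function.*

*Proof.* By Lemma 4 and induction on the layer, every region is tested.

If nothing is reported, Lemma 1 gives positive definiteness, and Lemma 3 gives $g_{\mathcal R}\le0$ on each $K_{\mathcal R}$. Corollary 1 then proves (a).

In (b) and (c), Tests 1 and 2 report nothing by Lemma 1. Since $g_{\mathcal R}=D_f^+V$ on $K_{\mathcal R}$, no trial point meets the reporting condition of the test in use. The last claim of (b) follows from Lemma 3. ∎

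Given Assumption 2, this proof uses only the continuity of $f$.

*Remark 2 (Halting).* Suppose $h>0$ and $g_{\mathcal R}<0$ on each $\overline{\mathcal R}\setminus\{\mathbf 0\}$. Compactness gives $\sup_{K_{\mathcal R}}g_{\mathcal R}<0$, so the algorithm halts by Lemma 3.

For $h=0$, Test 3 can never halt successfully on a region whose closure contains $\mathbf 0$. Finitely many discarded boxes would give $\sup_{K_{\mathcal R}}g_{\mathcal R}<0$, whereas $g_{\mathcal R}$ is continuous and $g_{\mathcal R}(\mathbf 0)=0$. Part (b) therefore cannot be strengthened to finite termination.

## VI. Limits of the Guarantee

This section shows that two stronger claims in [1] are false, and gives a condition that restores asymptotic stability.

### A. Test 3 Can Reject a Weak Lyapunov Function

**Example 1.** Take $\mathcal B=[-1,1]^2$, $h=0$, and
$$V=\tfrac12\big(|x_1+x_2|+|x_1-x_2|\big)=\|\mathbf x\|_\infty,\qquad f=\big(-x_1\,\sigma(1-2x_2)^2,\,-x_2\big).$$
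Since $|t|=\sigma(t)+\sigma(-t)$, the function $V$ is a ReLU network. The field $f$ is $\mathcal C^1$ and vanishes only at $\mathbf 0$.

The regions are four open triangles. We have $g_{\mathcal R}=-|x_1|\,\sigma(1-2x_2)^2$ where $|x_1|>|x_2|$, and $g_{\mathcal R}=-|x_2|$ on the other two. By Corollary 1, $V$ is a weak Lyapunov function.

However, $g_{\mathcal R}=0$ on the open set $T=\{\frac12<x_2<x_1<1\}$. Test 3 never discards a box containing a given point of $T$. Unless it reports earlier, it reaches such a box inside $T$ and reports its trial point. Thus completeness of Test 3 for all weak Lyapunov functions, as claimed in [1, Theorem 4], is false.

### B. Asymptotic Stability

**Example 2.** Write $\mathbf x=(a,b,y,z)\in\mathcal B=[-1,1]^4$ and set
$$r^2=a^2+b^2,\qquad q=(y^2-2r^2)^2+(z^2-2r^2)^2,$$
$$f(\mathbf x)=r^4(-b,a,0,0)-q\,\mathbf x.$$
At a nonzero equilibrium, $\mathbf x\cdot f=-q\|\mathbf x\|_2^2$ would force $q=0$, then $r=0$, and then $y=z=0$. So the origin is the only equilibrium of this polynomial field.

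Let $V=\|\mathbf x\|_\infty$, which is a ReLU network because $\max(s,t)=s+\sigma(t-s)$. Since $V$ is affine on each region, one coordinate is strictly largest in absolute value there.

- If it is $a$, then $y^2,z^2<r^2$, so $q\ge2r^4>0$ and $g_{\mathcal R}\le r^4(|b|-2|a|)<0$. The case of $b$ is the same.
- If it is $y$, then $y^2\ne z^2$, so $q>0$ and $g_{\mathcal R}=-q|y|<0$. The case of $z$ is the same.

Hence Tests 1–3 have no counterexample. Yet for each $0<r\le1/\sqrt2$, the circle $a^2+b^2=r^2$, $y=z=\sqrt2\,r$ has $q=0$ and is a periodic orbit. These orbits accumulate at the origin, which is therefore not asymptotically stable. This contradicts [1, Corollary 2].

The orbits lie in region boundaries. Testing closed regions, as in [2], excludes them.

**Proposition 1.** *Under Assumption 1, suppose $V$ is positive definite and $g_{\mathcal R}<0$ on each $\overline{\mathcal R}\setminus\{\mathbf 0\}$. Then every solution that stays in $\mathcal B$ for all $t\ge0$ converges to $\mathbf 0$. If $\mathbf 0$ is interior to $\mathcal B$, it is asymptotically stable.*

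*Proof.* Along a solution in $\mathcal B$, the function $v(t)=V(\mathbf x(t))$ is Lipschitz. By Lemma 2, for almost every $t$ there is a region with $\mathbf x(t)\in\overline{\mathcal R}$ and $v'(t)=g_{\mathcal R}(\mathbf x(t))\le0$. So $v$ is nonincreasing.

If $v\ge c>0$ for all time, compactness of the sets $\overline{\mathcal R}\cap\{V\ge c\}$ gives $v'\le-\mu<0$ almost everywhere, which is impossible. Thus $v\to0$, and $\mathbf x(t)\to\mathbf 0$ by positive definiteness and compactness.

Finally, take any closed ball in $\mathcal B$ centered at $\mathbf 0$. A solution that starts in the ball, with $V$ below its minimum on the bounding sphere, never reaches that sphere. This gives stability and local attraction. ∎

## VII. Conclusion and Future Work

With exact arithmetic, convergent bounds and unlimited iterations, the soundness and corrected completeness of Hyperlyve follow from four short lemmas. The original test is complete for candidates that decrease strictly inside the regions. With no excluded hole, the corrected test reports a counterexample exactly when the candidate is not a weak Lyapunov function. A natural next step is to add a local certificate inside the hole, so that a finite run establishes the hypothesis of Proposition 1.
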